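\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Ec}{\mathbb{E}_c}
\newcommand{\Es}{\mathbb{E}_s}

\title{A Short Dual Proof of the Convex Hull Property\\
of the Strengthened QC Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sundar, Nagarajan, Misra, Lu, Coffrin and Bent proved that their strengthened
quadratic convex (QC) relaxation of AC optimal power flow describes the convex
hull of a sum of two trilinear terms with two common variables. Their proof
merges two sets of eight multipliers into one set of sixteen. This article
gives a proof in which nothing is merged. Every linear inequality valid for the
hull is deduced from the relaxation in one line, by minimizing over one
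variable and noting that any function on the corners of a rectangle is
bilinear. The proof covers all real coefficients and all finite variable
bounds, including bounds that coincide.
\end{abstract}

\section*{Nomenclature}
\noindent\textbf{Sets and Parameters}\\
$\bm g_{ij},\bm b_{ij}$ - conductance and susceptance of branch $ij$\\
$\bm x^l_n\leqslant\bm x^u_n$ - bounds on $x_n$, for $n=1,\dots,4$\\
$\mathcal B=\prod_{n=1}^4[\bm x^l_n,\bm x^u_n]$ - the box given by these bounds\\
$\mathcal D_n=\{\bm x^l_n,\bm x^u_n\}$ - endpoints of the $n$th interval\\
$\mathcal D=\prod_{n=1}^4\mathcal D_n$ - extreme points of $\mathcal B$

\medskip
\noindent\textbf{Continuous variables}\\
$x_1,x_2$ - voltage magnitudes $v_i,v_j$ at the ends of the branch\\
$x_3,x_4$ - lifted variables for the cosine and sine of the angle difference $\theta_{ij}$\\
$z_c,z_s$ - lifted variables for $x_1x_2x_3$ and $x_1x_2x_4$\\
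$\lambda^c,\lambda^s$ - multiplier vectors in $\mathbb R^8$

\medskip
\noindent\textbf{Notation} Bold symbols are problem data. The letter $y$ is
used for the coordinates of an extreme point, and $\conv$ denotes the convex
hull.

\section{Introduction}\label{sec:intro}
In the AC Optimal Power Flow (AC-OPF) problem, the flow on a branch depends on
the non-convex products $v_iv_j\cos\theta_{ij}$ and $v_iv_j\sin\theta_{ij}$.
The QC relaxation \cite{Hijazi} replaces the cosine and the sine by bounded
variables. This leaves two trilinear terms, and each can be convexified through
the extreme points of its own box \cite{Rikun,Lu}. Sundar et al.\ \cite{Sundar}
joined the two formulations by one linear equation. They proved that the result
is the convex hull of any linear combination of the two terms. The equation has
since been used in other AC-OPF relaxations \cite{Narimani} and in transmission
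switching \cite{Guo}.

Earlier routes to this theorem fall into three groups.
(i) The proof in \cite{Sundar} shows that the two multiplier vectors put equal
weight on each corner of the $(v_i,v_j)$ rectangle. It then merges them by
formulas involving maxima and minima, and verifies the merged multipliers.
(ii) After rescaling the box and adding variables for the missing monomials,
one can apply the decomposition theorem of Del Pia and Khajavirad
\cite[Theorem~1]{DPK} for multilinear sets that overlap in a complete
hypergraph. Its proof also merges two convex combinations. So does the
technique of Shao and Wu \cite[Section~4]{ShaoWu}, which uses rationality to
avoid computing the coefficients.
(iii) One can invoke Margot's composition theorem for polytopes, which extends
Chv\'atal's theorem on clique cutsets \cite{Chvatal} and rests on an analysis
of projected faces; see Conforti and Pashkovich \cite{CP}.

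This article works with valid inequalities instead. Its main device, minimizing
one summand over the variable that only it contains, is the elimination step of
nonserial dynamic programming \cite{BB}. The closest precedent is Lemma~3 of
Grimm, Netzer and Schweighofer \cite{GNS}. They used that step, followed by
polynomial approximation, to remove the construction of measures with given
marginals from the proof of Lasserre's sparse Positivstellensatz. The
observation made here is that, on extreme points, the partial minimum lies
exactly in the span of the four functions on which the two multiplier vectors
are constrained to agree. This has two consequences.
\begin{enumerate}
\item The difficult inclusion in the theorem reduces to a single chain of
inequalities, Eq.~\eqref{eq:chain}. The only outside fact used is that a
polytope is the intersection of the closed half-spaces containing it.
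\item The same argument gives the joint hull of the two terms, and it does not
need the assumption in \cite{Sundar} that the four corners are distinct.
\end{enumerate}

\section{The Strengthened QC Relaxation}\label{sec:qc}
The theorem concerns the constraints that relax the trilinear terms of one
branch. We fix a branch $ij$, recall those constraints, and then state and
prove the result.

\subsection{Extreme Point Representation}
List the points of $\mathcal D_1\times\mathcal D_2\times\mathcal D_3$ as
$\bm\gamma^c_1,\dots,\bm\gamma^c_8$, following the patterns of bounds
$lll,llu,lul,\dots,uuu$. Points are repeated if a lower and an upper bound
coincide. List $\mathcal D_1\times\mathcal D_2\times\mathcal D_4$ as
$\bm\gamma^s_1,\dots,\bm\gamma^s_8$ in the same way. For functions
$f(y_1,y_2,y_3)$ and $g(y_1,y_2,y_4)$, abbreviate
\[
\Ec[f]=\sum_{k=1}^8\lambda^c_k\,f(\bm\gamma^c_k),\qquad
\Es[g]=\sum_{k=1}^8\lambda^s_k\,g(\bm\gamma^s_k).
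\]
The extreme-point formulations of the two terms then read
\begin{subequations}\label{eq:lm}
\begin{align}
&\lambda^c\geqslant0,\quad \Ec[1]=1,\quad
\Ec[y_n]=x_n\ \ (n=1,2,3),\quad \Ec[y_1y_2y_3]=z_c,\\
&\lambda^s\geqslant0,\quad \Es[1]=1,\quad
\Es[y_n]=x_n\ \ (n=1,2,4),\quad \Es[y_1y_2y_4]=z_s.
\end{align}
\end{subequations}

\subsection{The Linking Constraint}
The strengthened relaxation, called QC-TLM in \cite{Sundar}, adds Eq.~(9) of
that paper. In the present notation it is
\begin{equation}\label{eq:link}
\Ec[y_1y_2]=\Es[y_1y_2].
\end{equation}
Let $\mathcal Q$ be the set of points $(x,z_c,z_s)\in\mathbb R^6$ that satisfy
\eqref{eq:lm} and \eqref{eq:link} for some $\lambda^c,\lambda^s$. All the
constraints are linear, so $\mathcal Q$ is convex.

\subsection{Theoretical Properties of the Relaxation}
Consider a term
$\phi(x)=\bm\alpha_c\,x_1x_2x_3+\bm\alpha_s\,x_1x_2x_4$. Following
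\cite[Section~2.6]{Sundar}, say that QC-TLM \emph{captures the convex hull} of
$\phi$ if
\begin{equation}\label{eq:captures}
\{(x,\bm\alpha_cz_c+\bm\alpha_sz_s):(x,z_c,z_s)\in\mathcal Q\}
=\conv\{(x,\phi(x)):x\in\mathcal B\}.
\end{equation}
It is convenient to treat the two products together, so put
\[
F(x)=(x,\;x_1x_2x_3,\;x_1x_2x_4)\in\mathbb R^6 .
\]

\begin{thm}\label{thm:joint}
For all bounds $\bm x^l\leqslant\bm x^u$, we have
$\mathcal Q=\conv F(\mathcal B)=\conv F(\mathcal D)$.
\end{thm}

\begin{thm}[Sundar et al.\ \cite{Sundar}]\label{thm:sum}
For all bounds $\bm x^l\leqslant\bm x^u$ and all
$\bm\alpha_c,\bm\alpha_s\in\mathbb R$, QC-TLM captures the convex hull of
$\phi$.
\end{thm}

Both are proved in Sec.~\ref{sec:proof}. Theorems~1 and~2 of \cite{Sundar} are
the cases $(\bm\alpha_c,\bm\alpha_s)=(-\bm g_{ij},-\bm b_{ij})$ and
$(-\bm g_{ij},\bm b_{ij})$ of Theorem~\ref{thm:sum}. Theorem~\ref{thm:joint}
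also shows that $\mathcal Q$ lies in every convex relaxation of the two
products over $\mathcal B$, such as the recursive McCormick relaxation.

An example, not needed for the proof, shows the role of \eqref{eq:link}. On
$\mathcal B=[0,1]^4$, Eq.~\eqref{eq:lm} gives
\[
1-z_c+z_s-x_4=\Ec[y_1y_2(1-y_3)]+\Es[(1-y_1y_2)(1-y_4)]
+\bigl(\Es[y_1y_2]-\Ec[y_1y_2]\bigr).
\]
The first two terms on the right are nonnegative and \eqref{eq:link} cancels
the third. Hence $1-z_c+z_s-x_4\geqslant0$ on $\mathcal Q$. Without
\eqref{eq:link} the left side can equal $-\frac12$: let $\lambda^c$ be uniform
on $(0,0,1),(1,1,1)$ and let $\lambda^s$ be uniform on $(0,1,1),(1,0,1)$. The
proof shows that every valid inequality comes from such a cancellation.

\subsection{Proof of Theorem \ref{thm:joint} and Theorem \ref{thm:sum}}
\label{sec:proof}
Since $\mathcal D\subseteq\mathcal B$, Theorem~\ref{thm:joint} follows from the
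two inclusions
$\conv F(\mathcal B)\subseteq\mathcal Q\subseteq\conv F(\mathcal D)$.

\paragraph{First inclusion.}
This is the usual check that the relaxation is valid. Given $x\in\mathcal B$,
choose the lower or the upper bound for each $y_n$ independently at random, so
that $y_n$ has mean $x_n$. Let $\lambda^c$ and $\lambda^s$ be the distributions
of the choices for $(y_1,y_2,y_3)$ and $(y_1,y_2,y_4)$. The mean of a product
of independent variables is the product of their means. So \eqref{eq:lm} holds
at $F(x)$, and both sides of \eqref{eq:link} equal $x_1x_2$. Thus the convex
set $\mathcal Q$ contains $F(\mathcal B)$.

\paragraph{Second inclusion.}
Fix $(x,z_c,z_s)\in\mathcal Q$ and its multipliers. Let
\[
L=a_0+a_1x_1+a_2x_2+a_3x_3+a_4x_4+a_cz_c+a_sz_s
\]
be any affine function that is nonnegative on $F(\mathcal D)$. A polytope is
the intersection of the closed half-spaces containing it, so it suffices to
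show that $L\geqslant0$ at the fixed point. For $y\in\mathcal D$, write
$L(F(y))=f+g$, where
\[
f=a_0+a_1y_1+a_2y_2+a_3y_3+a_cy_1y_2y_3,\qquad g=a_4y_4+a_sy_1y_2y_4,
\]
and define
\[
h(y_1,y_2)=\min_{y_4\in\mathcal D_4}g(y_1,y_2,y_4).
\]
On $\mathcal D$ we have $g\geqslant h$. We also have $f+h\geqslant0$, because
$f+g\geqslant0$ and $f$ does not involve $y_4$.

Every function on a set of at most two real numbers is affine. So on
$\mathcal D_1\times\mathcal D_2$ we can write $h=A(y_1)+B(y_1)y_2$, and $A$ and
$B$ are in turn affine on $\mathcal D_1$. Hence $h$ is a linear combination of
$1,y_1,y_2,y_1y_2$. By \eqref{eq:lm} and \eqref{eq:link}, $\Ec$ and $\Es$ agree
on these four functions, so $\Es[h]=\Ec[h]$. As the multipliers are
nonnegative,
\begin{equation}\label{eq:chain}
L(x,z_c,z_s)=\Ec[f]+\Es[g]\;\geqslant\;\Ec[f]+\Es[h]=\Ec[f+h]\;\geqslant\;0 .
\end{equation}
This proves Theorem~\ref{thm:joint}.

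\medskip
Finally, apply the linear map
$(x,z_c,z_s)\mapsto(x,\bm\alpha_cz_c+\bm\alpha_sz_s)$ to
$\mathcal Q=\conv F(\mathcal B)$. Linear maps commute with convex hulls, so we
obtain \eqref{eq:captures}, which is Theorem~\ref{thm:sum}. \qed

\subsection{Comparison with the Merging Proofs}
A merging proof has three tasks. It must show that the weights of $\lambda^c$
and $\lambda^s$ agree at each corner of the $(x_1,x_2)$ rectangle, construct a
joint convex combination, and verify that this combination reproduces the given
point. The construction in \cite{Sundar} needs a separate nonnegativity
argument. The standard alternative divides by the common corner weight and must
set aside the corners where that weight is zero. In Sec.~\ref{sec:proof} the
construction and its verification are absent; a minimum of two numbers and the
half-space description of a polytope take their place. The first task is
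replaced by its dual statement, that $h$ is bilinear on the corners.

This dual statement needs no rank computation, and it remains true when the
agreement of weights \cite[Lemma~3]{Sundar} is unavailable. For instance, if
$\bm x^l_1=\bm x^u_1$, then $\lambda^c_1=\lambda^s_5=1$ is feasible, although
$\lambda^c_1+\lambda^c_2\neq\lambda^s_1+\lambda^s_2$. In addition, the
sixteen-point description of the hull \cite{Rikun}, which is the starting point
in \cite{Sundar}, is not assumed here. It comes out of the proof as the
equality $\conv F(\mathcal B)=\conv F(\mathcal D)$.

\section{Conclusion}\label{sec:conclusion}
A valid inequality for the two trilinear terms splits into a cosine part and a
sine part. Both parts become nonnegative on the extreme points once a function
of the two voltage magnitudes is moved from one to the other. That function is
bilinear on the corners, so the linking constraint ensures that moving it
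changes nothing. This gives the full convex hull theorem of \cite{Sundar}, for
all coefficients and bounds, without merging the two sets of multipliers.

\end{document}
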